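# How long can a probability clock keep time?

Claude

*Autonomous unpublished manuscript*

## Abstract

The "probability clock" is an observable operator model (OOM) which oscillates in a way that no finite hidden Markov model (HMM) can. However, it does so only along exponentially rare runs. This article asks how many dimensions are needed for an oscillation that persists in typical data. We consider stationary ±1-valued processes whose autocorrelation is $\kappa(1-1/T)^t\cos\theta t$, either exactly or up to an error of bounded $\ell^1$ norm. The strength $0<\kappa<1/2$ is fixed, and $\theta$ is bounded away from $0$ and $\pi$. For all such $\theta$ and all $T\ge2$ we determine the least OOM dimension and the least number of HMM states, up to constant factors. For almost every $\theta$, the former is of order $T^{1/4}$ and the latter is $T^{1/3+o(1)}$.

## 1 Introduction

Observable operator models (Jaeger, 2000) generalize hidden Markov models by admitting negative matrix entries. Jaeger illustrates the gain with a three-dimensional *probability clock*, adapted from (Heller, 1965). In this process the probability of a further $a$, after $t$ consecutive $a$'s, oscillates for ever. But a run of $t$ such symbols has probability of order $2^{-t}$, so an observer will hardly ever see many periods. Do negative entries also help to sustain a rhythm that is plainly visible in the autocorrelation? And is there a limit to how long a given dimension can sustain it?

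For HMMs, the limit is a classical eigenvalue problem. The eigenvalues of a stochastic matrix can approach the unit circle only near roots of unity of order at most its size (Dmitriev & Dynkin, 1946; Karpelevich, 1951). Observed rhythms therefore bound the size of a hidden Markov network from below; a recent treatment is (Baumann & Linnhoff-Popien, 2026). For OOMs this argument is unavailable, since every point of the open unit disc is an eigenvalue in dimension three. Counting spectral peaks (Riechers & Crutchfield, 2021) gives only a constant lower bound for a single rhythm. The separations between OOMs and classical or quantum models in (Fanizza, Lumbreras, & Winter, 2024) concern particular processes, and do not determine what the best process of a given dimension can do.

Two other lines of work are close. The first concerns a single waiting time. Its squared mean divided by its variance is at most $m$ for a continuous-time chain with $m$ states (Aldous & Shepp, 1987). This ratio can be nearly quadratic in the order of a signed representation (Battagliola & Peralta, 2026), or in the number of levels of a quantum clock (Woods et al., 2022).

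The second concerns the spectral lines of quantum systems. The line of a continuously monitored qubit rises above the noise floor by at most four times that floor (Korotkov & Averin, 2001). For a laser, under assumptions on the beam, the best coherence grows like the fourth power of the size of the source (Baker, Saadatmand, Berry, & Wiseman, 2021). This is the nearest precedent for the present result. However, a quantum system with $d$ levels is an OOM on a space of dimension $d^2$. Counted in that dimension, the fourth power is only a second power.

I show that, for a damped cosine of fixed strength and typical frequency, an $m$-dimensional OOM can keep time for order $m^4$ steps and no longer. An HMM with $m$ states manages $m^{3+o(1)}$ steps. Thus $m$ real coordinates do what a quantum generator needs at least order $m$ *levels* to do. I am not aware of an earlier treatment of this question for OOMs.

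The article is organized as follows: (2) defines clocks and states the result, (3) builds clocks from HMMs, (4) derives lower bounds on the dimension from the autocorrelation, (5) constructs OOMs which meet these bounds, and (6) concludes. The longer proofs are in the appendices.

## 2 From probability clocks to stationary clocks

This section makes the question precise and states the answer.

We use the outcomes $\pm1$. A stationary OOM consists of a finite-dimensional real vector space $V$, linear operators $\tau_+,\tau_-$ on $V$, a vector $w_0$ and a linear functional $\mathbf 1$. Writing $\mu=\tau_++\tau_-$, one requires that $\mathbf 1w_0=1$, $\mathbf 1\mu=\mathbf 1$, $\mu w_0=w_0$, and that the numbers
$$P[X_0=x_0,\dots,X_t=x_t]=\mathbf 1\tau_{x_t}\cdots\tau_{x_0}w_0$$
be nonnegative. A basis in which $\mathbf 1=(1,\dots,1)$ gives the matrix form of (Jaeger, 2000). Nonnegativity holds if $w_0$ lies in a convex cone which both operators preserve and on which $\mathbf 1\ge0$. With $\nu=\tau_+-\tau_-$, the autocorrelation is
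$$c(t):=E[X_0X_t]=\mathbf 1\nu\mu^{t-1}\nu w_0\qquad(t\ge1).\tag{1}$$

An HMM emits its outcomes from the states of a finite Markov chain, which we take to be stationary. An HMM with $m$ states is an OOM of dimension $m$.

**Definition 1.** *Let $0<\kappa\le1$, $0<\theta<\pi$, $T\ge2$ and $r=1-1/T$. A stationary ±1-valued process is a* clock *with strength $\kappa$, frequency $\theta$, coherence time $T$ and background $\beta$ if*
$$\sum_{t\ge1}\bigl|c(t)-\kappa r^t\cos\theta t\bigr|\le\beta .$$
*The clock is* exact *if this holds with $\beta=0$.*

Only the second-order statistics are prescribed. The power spectrum has a line at $\pm\theta$, of width about $1/T$ and height about $\kappa T$, above a bounded floor.

The arithmetic of the frequency enters through
$$Q=Q(\theta,T):=\min\Bigl\{q\in\{1,2,\dots\}:\ \operatorname{dist}\Bigl(\frac{q\theta}{2\pi},\mathbb Z\Bigr)\le\frac{q^2}{T}\Bigr\}.$$
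Note that $Q\le\lceil\sqrt T\rceil$.

**Proposition 1.** *Fix $0<\kappa<1/2$, $\beta\ge0$ and $\theta_0>0$. For $\theta_0\le\theta\le\pi-\theta_0$ and $T\ge2$, let $m_{\rm OOM}$ be the least OOM dimension, and $m_{\rm HMM}$ the least number of HMM states, of a clock with these parameters. Then*
$$m_{\rm OOM}\asymp\min\{T^{1/4},Q\},\qquad m_{\rm HMM}\asymp Q ,$$
*with constants depending only on $\kappa,\beta,\theta_0$. The upper bounds are attained by exact clocks.*

This follows from propositions 2, 4 and 7 below.

If $\theta/2\pi$ is badly approximable, then $\operatorname{dist}(q\theta/2\pi,\mathbb Z)\ge c/q$ for all $q$, so $Q\ge(cT)^{1/3}$. Conversely, $Q$ is at most the first continued fraction denominator that exceeds $T^{1/3}$. Hence
$$m_{\rm OOM}\asymp T^{1/4},\qquad m_{\rm HMM}\asymp T^{1/3}.$$
For almost every $\theta$ the distance is at least $q^{-1-o(1)}$. The same argument then gives $m_{\rm OOM}\asymp T^{1/4}$ and $m_{\rm HMM}=T^{1/3+o(1)}$.

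It is essential that the strength stays fixed. To see this, let $a=\sqrt{1-r^2}$, let $R_\theta$ be the plane rotation by $\theta$, and put
$$\tau_\pm(p,x,y)=\tfrac12\bigl(p\pm ax,\ rR_\theta(x\pm ap,\,y)\bigr),\qquad \mathbf 1(p,x,y)=p,\qquad w_0=(1,0,0).$$
The cone $p\ge\sqrt{x^2+y^2}$ is preserved, because $(p\pm ax)^2-(x\pm ap)^2=r^2(p^2-x^2)$. Equation (1) gives $c(t)=(1-r^2)r^t\cos\theta t$. So dimension three allows any coherence time, at a strength of about $2/T$. This example is a discrete version of the monitored qubit of (Korotkov & Averin, 2001).

## 3 HMMs as clocks

The HMM upper bound comes from the familiar random walk on a regular polygon.

**Proposition 2.** *For $0<\kappa<1/2$ there is an exact clock which is an HMM with $26Q$ states.*

*Proof.* Let $n=26Q$, and take the angles $\varphi\in\frac{2\pi}{n}\mathbb Z$ modulo $2\pi$ as states. The distance $\delta$ from $\theta$ to the nearest such angle is at most $2\pi Q/T$.

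Let the step $\xi$ of the walk be one of the two angles adjacent to $\theta$, with probabilities chosen so that $Ee^{i\xi}$ has argument $\theta$. This expectation lies on a side of the polygon, and
$$|Ee^{i\xi}|=\frac{\cos(\pi/n)}{\cos(\pi/n-\delta)}\ \ge\ 1-\delta\tan\frac\pi n\ \ge\ 1-\frac{8\pi Q}{nT}\ \ge\ r .$$
Mix the step distribution with the uniform one until $Ee^{i\xi}=re^{i\theta}$. Start the walk uniformly, and emit $\pm1$ with probability $(1\pm\sqrt{2\kappa}\cos\varphi)/2$. Then $c(t)=\kappa r^t\cos\theta t$. ∎

## 4 From autocorrelations to dimension

In this section we obtain the lower bounds.

Intuitively, the phase of a clock can be read off from $L$ consecutive outcomes. The squared error is about $1/L$ from noise and $L/T$ from drift. For $L=\sqrt T$, the readings from the past and from the future therefore agree to within $T^{-1/4}$. The model must carry that much resolution across the present moment.

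This comparison of two readings is borrowed from (Baker et al., 2021), where it is combined with a bound on quantum phase estimation. An OOM has no Hilbert space, so we need a substitute for that bound. For finitely-valued random variables $A,B$, put
$$\Phi(A,B)=\sum_{a,b}\frac{P[A=a,B=b]^2}{P[A=a]\,P[B=b]} .$$
This is the squared Hilbert–Schmidt norm of the contraction $f(A)\mapsto E[f(A)\mid B]$. It is therefore at most the rank of the joint probability matrix. We write $\|\cdot\|$ for the $L^2$ norm.

**Proposition 3.** *Let $A,A',B$ be finitely-valued complex random variables, where $\|A\|=1$ and $A'$ has the same distribution as $A$. Let $m\ge\Phi(A,B)$ be an integer, $N=100m$, and $\pi/N\le|\alpha|\le2\pi/N$. Then*
$$\max\bigl\{\|A-B\|,\ \|A'-e^{i\alpha}A\|\bigr\}>\frac1{20N}.$$

The proof is in appendix A. If $A$ is close to $B$, most of the weight of $A$ must lie in a few narrow sectors. Such a distribution cannot be carried nearly onto itself by a small rotation.

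A *quantum generator with $d$ levels* is an OOM on the Hermitian $d\times d$ matrices in which the $\tau_\pm$ are completely positive, $\mathbf 1$ is the trace, and $w_0$ is a density matrix.

**Proposition 4.** *Consider a clock with any strength $0<\kappa\le1$ and with $\theta_0\le\theta\le\pi-\theta_0$.*

1. *If it has an OOM of dimension $m$, or a quantum generator with $m$ levels, then $m\ge c\min\{(\kappa T)^{1/4},Q\}$. Here $c>0$ depends only on $\beta,\theta_0$.*
2. *If it is an HMM with $m$ states, then $m\ge c'Q$. Here $c'>0$ depends only on $\kappa,\beta,\theta_0$.*

The proof is in appendix B. Part 1 says that the height $\kappa T$ of the spectral line is $O(m^4)$, unless $Q=O(m)$. This is a bound of Korotkov–Averin type which assumes nothing about the generator except its linear dimension.

## 5 A clock with few dimensions

This section constructs an exact clock of dimension $O(T^{1/4})$, for every $\theta$.

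One would like to track the probability density of a slowly diffusing phase by its Fourier coefficients up to order $N\approx T^{1/4}$. Rotation by $\theta$ is then exact. But each observation multiplies the density by $(1\pm a\cos\varphi)/2$ and raises its degree, and truncating the result may create negative probabilities. The known remedy of passing to density matrices (see Giannakis & Montgomery, 2026) squares the dimension.

We instead remove high frequencies gradually, at a rate that grows like $(N-|k|)^{-2}$. This resembles the absorbing layers of numerical wave propagation (Manolopoulos, 2002). The removal causes errors on many scales. Each scale is dominated by an auxiliary density of lower degree, which is made part of the model. The degrees decrease geometrically, so the total dimension remains $O(N)$.

**The state space.** Fix $0<\kappa<1/2$ and a number $a$ with $\sqrt{2\kappa}<a<1$. Here and in appendices C and D, positive constants $c,C,C_1,\dots$ depend only on these choices. The parameter $\gamma$ will be sufficiently large in terms of these constants, and $J\ge0$ is an arbitrary integer. For $0\le j\le J$ put
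$$z_j=2^{j-J}\gamma^{-1/2},\qquad N_j=\frac{2\gamma}{z_j},\qquad \sigma_j=\frac{\sqrt\gamma}{z_j},\qquad \varepsilon_j=\gamma^{3/4}z_j^2 .$$
Then $\sigma_j\ge\gamma$ and $\varepsilon_j\le\gamma^{-1/4}$.

Let $V$ consist of the tuples $p=(p_0,\dots,p_J)$ of real trigonometric polynomials $p_j(\varphi)=\sum_{|k|\le N_j}\hat p_j(k)e^{ik\varphi}$. We call $p_j$ the $j$-th *register*. Then $\dim V\le6N_0$. Put
$$\mathbf 1p=\sum_j32^{-j}\hat p_j(0).$$
Convolution on the circle is normalized so that it multiplies Fourier coefficients. We write
$$f^{[y]}(\varphi)=f(\varphi-iy),\qquad H_\sigma(\varphi)=\sigma(1+\sigma|\varphi|)^{-4}\quad(|\varphi|\le\pi).$$

**Smoothing.** Let $k_0(x)$ be the probability density on $\mathbb R$ proportional to
$$\int_{-1}^1\Bigl(\frac{\sin((x-v)/4)}{x-v}\Bigr)^4dv .$$
It is even, its Fourier transform is supported in $[-1,1]$, and
$$k_0(x)\ge c(1+|x|)^{-4},\qquad |k_0(x+iy)|\le Ce^{|y|}(1+|x|)^{-4}.$$
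Hence $K_j(\varphi)=2\pi\sigma_j\sum_{n\in\mathbb Z}k_0(\sigma_j(\varphi+2\pi n))$ is an even trigonometric polynomial with mean $1$ and degree at most $\sigma_j$. It satisfies
$$K_j\ge cH_{\sigma_j},\qquad |K_j^{[y]}|\le Ce^{\sigma_j|y|}H_{\sigma_j}.\tag{2}$$
Integrating against $1-\cos\varphi$ shows that $e_j:=1-\hat K_j(1)$ obeys
$$c_1\sigma_j^{-2}\le e_j\le C_1\sigma_j^{-2}.\tag{3}$$

**Removing high frequencies.** Fix a smooth $\psi:\mathbb R\to[0,1]$ which is $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $\frac32z_j\le\zeta\le2z_J$, let the filter $\chi_{j,\zeta}$ multiply the $k$-th Fourier coefficient by
$$\psi\Bigl(\frac{|k|-b}{\sigma}\Bigr),\qquad\text{where}\quad b=N_j-\frac\gamma\zeta,\quad \sigma=\frac{\sqrt\gamma}\zeta .\tag{4}$$
Let $\Lambda_j$ be the probability measure on $[\frac32z_j,2z_J]$ with density proportional to $\zeta$. This density lies between $\gamma\zeta/2$ and $2\gamma\zeta$. Put
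$$D_j=\int\chi_{j,\zeta}\,d\Lambda_j(\zeta).$$
This operator fixes the frequencies $|k|\le N_j/2$ and annihilates those with $|k|\ge N_j$.

**The observable operators.** For $l\ne j$ put $\varepsilon_{jl}=16^{-|j-l|}\varepsilon_j$. Numbers $\varepsilon_{jj}\in[\varepsilon_j,C\varepsilon_j]$ will be chosen in proposition 5. Let
$$q_{jl}=32^{\,l-j}\varepsilon_{jl},\qquad \lambda_l=\sum_jq_{jl}.$$
For $n\ge1$ this gives
$$q_{l-n,l}=2^{-n}\varepsilon_l,\qquad q_{l+n,l}=128^{-n}\varepsilon_l,\qquad\text{so}\quad\lambda_l\le C\varepsilon_l<1.\tag{5}$$
One may think of $q_{jl}$ as the probability of a jump from register $l$ to register $j$.

For any tuple $f$ of real trigonometric polynomials, define $\mu f\in V$ by
$$u_j=K_j*\sum_l\varepsilon_{jl}f_l,\qquad (\mu f)_j(\varphi)=\bigl[(1-\lambda_j)D_jf_j+u_j\bigr](\varphi-\theta).\tag{6}$$
The definition of $\lambda_l$ ensures that $\mathbf 1\mu f=\mathbf 1f$.

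Finally put $a_j=a(1-8C_1\sigma_j^{-2})$. For large $\gamma$ we have $a_j\ge\max\{a/2,\sqrt{2\kappa}\}$. The observable operators are
$$\tau_\pm p=\mu\Bigl(\bigl(\tfrac12(1\pm a_j\cos\varphi)\,p_j\bigr)_{j}\Bigr).$$
Their sum is $\mu$, restricted to $V$.

The slight dependence of $a_j$ on $j$ allows us to make the signal a single damped cosine.

**Proposition 5.** *Let $S(f)=\sum_j32^{-j}a_j\hat f_j(1)$ and $r_0=1-20C_1\gamma^{-1/4}z_0^4$. The numbers $\varepsilon_{jj}\in[\varepsilon_j,C\varepsilon_j]$ can be chosen so that*
$$S(\mu f)=r_0e^{-i\theta}S(f)\quad\text{for all }f.$$

The proof is in appendix C.

**The invariant cone.** For $z_0\le z<4z_J$, let $j(z)$ be the largest $j\le J$ with $z_j\le z$. Thus $z_{j(z)}\le z<4z_{j(z)}$. Put
$$\omega_l(z)=N_l(z-z_l)-\gamma\log(z/z_l).$$
For a constant $B\ge1$, let $\mathcal K$ be the set of all $p\in V$ such that, at every point of the circle,
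$$\bigl|p_l^{[z-z_l]}\bigr|\le B\,e^{\omega_l(z)}\,p_{j(z)}\qquad(0\le l\le J,\ \ z_l\le z<4z_J).\tag{7}$$
This is a closed convex cone. The case $z=z_l$ shows that every register is nonnegative, so $\mathbf 1\ge0$ on $\mathcal K$.

Condition (7) limits the high frequencies of each register in terms of the coarser registers. It uses complex arguments because an observation then disturbs the inequality only to second order in $z$.

**Proposition 6.** *One can choose $B$, and then $\gamma$, depending only on $\kappa$ and $a$, such that $\tau_\pm\mathcal K\subseteq\mathcal K$ for all $J$ and $\theta$.*

The proof is in appendix D. We can now assemble the clock.

**Proposition 7.** *For $0<\kappa<1/2$, $0<\theta<\pi$ and $T\ge2$, there is an exact clock with an OOM of dimension at most $C_\kappa T^{1/4}$.*

*Proof.* Let $J\ge0$ be minimal with $r_0\ge r$. With $\gamma$ fixed, $1-r_0$ is proportional to $16^{-J}$ and $N_0$ to $2^J$. Hence $\dim V\le C_\kappa T^{1/4}$.

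Since $\omega_l\ge0$ for $z\ge z_l$, the tuple $(1,\dots,1)$ lies in $\mathcal K$. So the tuples of constant functions in $\mathcal K$ with $\mathbf 1p=1$ form a nonempty compact convex set. The operator $\mu$ maps this set into itself, and hence has a fixed point $w_0=(v_0,\dots,v_J)$ in it. By proposition 6, we have a stationary OOM.

From the definitions, $\mathbf 1\nu p=\operatorname{Re}S(p)$. Also $\nu w_0=\mu f$, where $f_j=a_jv_j\cos\varphi$. Therefore (1) and proposition 5 give
$$c(t)=\operatorname{Re}S(\mu^tf)=\kappa_0r_0^t\cos\theta t,\qquad \kappa_0=\tfrac12\sum_j32^{-j}v_ja_j^2\ge\kappa .$$

Two modifications adjust the parameters. Both preserve $\mathcal K$, $w_0$ and the dimension. First replace $\tau_\pm$ by $(1-\eta)\tau_\pm+\eta\tau_\mp$, which multiplies $c(t)$ by $(1-2\eta)^2$. Then replace $\tau_\pm$ by $\rho\tau_\pm+(1-\rho)w_0\mathbf 1\tau_\pm$. Since $\mathbf 1\nu w_0=0$, this multiplies $c(t)$ by $\rho^t$. Choose $\eta\in[0,1/2]$ with $(1-2\eta)^2=\kappa/\kappa_0$, and $\rho=r/r_0$. ∎

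## 6 Conclusion

The advantage of the probability clock survives when the oscillation is required to appear in typical data, but it becomes finite. For a damped cosine of fixed strength and typical frequency, negative entries raise the attainable coherence time from the third to the fourth power of the model size. For frequencies so close to rationals that $Q=O(T^{1/4})$, they save only a constant factor.

The result has three limitations. The OOM lower bound uses the bounded background in definition 1, and I have not proved it for arbitrary line shapes. The exact dependence on $\kappa$ as $\kappa\to0$ is not determined. Finally, the constants in the construction are very large, so it establishes the order of growth without giving a practical design.

## A Proof of proposition 3

Let $\eta$ denote the maximum. After complex conjugation we may assume $\alpha>0$. We use disjointly supported Lipschitz test functions, as is done for higher-order Cheeger inequalities (Lee, Oveis Gharan, & Trevisan, 2014).

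Cut the plane into $N$ open sectors of angle $2\pi/N$. Let $d_n(z)$ be the distance from $z$ to the complement of the $n$-th sector. Then
$$\sum_n|d_n(z)-d_n(z')|^2\le|z-z'|^2.\tag{8}$$
Indeed, each $d_n$ is 1-Lipschitz, and a segment between different sectors meets a boundary.

We also have $\sum_nd_n(z)^2=|z|^2\sin^2v$, where $v\in[0,\pi/N]$ is the angle from $z$ to the nearest boundary. The average of $\sin^2v$ over all rotations of the partition is at least $4/(3N^2)$. So we can place the sectors such that $\sum_n\|d_n(A)\|^2\ge N^{-2}$.

Ignore the indices with $\|d_n(A)\|=0$, and put
$$s_n=\|E[d_n(A)\mid B]\|^2/\|d_n(A)\|^2 .$$
The variables $d_n(A)$ are orthogonal, so $\sum_ns_n\le\Phi(A,B)\le m$. Call a sector *marked* if $s_n>1/2$. At most $2m$ sectors are marked.

For an unmarked sector,
$$\|d_n(A)-d_n(B)\|^2\ge(1-s_n)\|d_n(A)\|^2\ge\tfrac12\|d_n(A)\|^2 .$$
Let $W=E[\,|A|^2;\ A\text{ lies in a marked sector}]$. Summing over all sectors and using (8), we get
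$$N^{-2}\le2\eta^2+\pi^2N^{-2}W.\tag{9}$$

It remains to bound $W$. Let $\Omega$ be the set of directions in the marked sectors and their counterclockwise neighbours. It occupies a fraction $\ell\le4m/N=0.04$ of the circle. Let $G$ be the periodic function with $G(0)=0$ and $G'=1_\Omega-\ell$. Then $|G'|\le1$ and $|G|\le2\pi\ell\le1$.

Put $F(z)=|z|^2G(\arg z)$. Its gradient has length at most $3|z|$, whence
$$|F(z)-F(z')|\le\tfrac32(|z|+|z'|)\,|z-z'| .$$
Since $EF(A)=EF(A')$, the Cauchy–Schwarz inequality gives $EF(e^{i\alpha}A)-EF(A)\le3\eta$.

On the other hand, if $z$ lies in a marked sector, the arc from $\arg z$ to $\arg z+\alpha$ lies in $\Omega$, up to boundary points. Integrating $G'$ yields $EF(e^{i\alpha}A)-EF(A)\ge\alpha(W-\ell)$.

Thus $W\le0.04+N\eta$, and (9) becomes
$$1\le2(N\eta)^2+\pi^2(0.04+N\eta).$$
If $N\eta\le1/20$, the right side is less than $0.9$. ∎

## B Proof of proposition 4

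We first draw an arithmetic consequence of proposition 3.

*Claim.* Let $\|A\|=1$, $\Phi(A,B)\le m$ and $\|A-B\|\le\epsilon$. Suppose that for each $j\ge1$ there is a variable $A_j$, distributed like $A$, with
$$\|A_j-e^{ij\theta}A\|^2\le\epsilon^2+C_0\,j/T .$$
Then, with $N=100m$, either $\epsilon^2\ge1/(800N^2)$ or $Q\le(800C_0+1)N$.

By Dirichlet's theorem, some $q\le N$ has $\delta:=\operatorname{dist}(q\theta/2\pi,\mathbb Z)\le1/N$. If $\delta=0$, then $Q\le N$. Otherwise take $j=q\lfloor1/(N\delta)\rfloor$. Then $e^{ij\theta}=e^{i\alpha}$ with $\pi/N\le|\alpha|\le2\pi/N$, and proposition 3 gives
$$\frac1{400N^2}<\epsilon^2+\frac{C_0\,q}{N\delta T}.$$
If the first alternative fails, it follows that $\delta\le800C_0Nq/T$. Let $q'$ be the least multiple of $q$ with $q'\ge800C_0N$. Then
$$\operatorname{dist}(q'\theta/2\pi,\mathbb Z)\le q'\delta/q\le q'^2/T .$$
So $Q\le q'\le(800C_0+1)N$, which proves the claim.

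*Part 1.* Constants now depend only on $\beta,\theta_0$. We may assume that $\kappa T$ is large, since otherwise the statement is trivial. Put
$$L=\lceil\sqrt{T/\kappa}\,\rceil,\qquad Y_j=\frac1L\sum_{t=j}^{j+L-1}e^{-i\theta t}X_t .$$
Extend $c$ to an even function on $\mathbb Z$ with $c(0)=1$. Then
$$e^{-i\theta t}c(t)=\tfrac\kappa2r^{|t|}+\tfrac\kappa2r^{|t|}e^{-2i\theta t}+h(t),\qquad\sum_{t\in\mathbb Z}|h(t)|\le1+2\beta.\tag{10}$$
The last two terms have bounded sums over every interval, because $|1-re^{2i\theta}|\ge\sin\theta_0$. Also $1-|t|/T\le r^{|t|}\le1$. It follows that
$$E[Y_j\overline{Y_0}]=\frac\kappa2+O\Bigl(\frac{\kappa(L+j)}T+\frac1L\Bigr)=\frac\kappa2\Bigl(1+O\Bigl((\kappa T)^{-1/2}+\frac jT\Bigr)\Bigr).$$
By stationarity, $e^{ij\theta}Y_j$ is distributed like $Y_0$. Hence $\|Y_0\|^2\ge\kappa/4$ and
$$\|Y_j-Y_0\|^2\le C\bigl((\kappa T)^{-1/2}+j/T\bigr)\|Y_0\|^2 .$$
Take $A=Y_0/\|Y_0\|$, $B=Y_L/\|Y_0\|$ and $A_j=e^{ij\theta}Y_j/\|Y_0\|$. The norm conditions of the claim hold with $\epsilon^2=C(\kappa T)^{-1/2}$.

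The variables $A$ and $B$ are functions of two consecutive blocks of outcomes. For an OOM, their joint probability matrix therefore factors through $V$, and $\Phi(A,B)\le m$.

For a quantum generator, $P[B=b\mid A=a]=\operatorname{tr}(\varrho_aE_b)$, where $\varrho_a$ is a density matrix and the positive matrices $E_b$ sum to the identity. Hence
$$\Phi(A,B)=\sum_{a,b}P[a\mid b]\,P[b\mid a]\le\sum_b\operatorname{tr}E_b=m .$$
In both cases the claim gives part 1.

*Part 2.* We may assume that $T$ is large. Let $(Z_t)$ be the hidden chain, $M$ its transition matrix, and $x(s)=E[X_t\mid Z_t=s]$. Put
$$L=\lceil T\rceil,\qquad F=\frac1L\sum_{t=1}^Le^{-i\theta t}M^tx .$$
The difference $MF-e^{i\theta}F$ telescopes and has supremum norm at most $2/L$. Therefore $|M^jF-e^{ij\theta}F|\le2j/L$.

For $t\le L$ we have $r^t\ge1/8$, so (10) gives
$$\|F(Z_0)\|\ge|E[X_0F(Z_0)]|=\Bigl|\frac1L\sum_{t=1}^Le^{-i\theta t}c(t)\Bigr|\ge\frac\kappa{32}.$$
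With the inner product of the stationary distribution,
$$\|F(Z_j)-e^{ij\theta}F(Z_0)\|^2=2\operatorname{Re}\langle e^{ij\theta}F-M^jF,\ e^{ij\theta}F\rangle\le\frac{128\,j}{\kappa T}\,\|F(Z_0)\|^2 .$$
Apply the claim with $\epsilon=0$, $A_j=F(Z_j)/\|F(Z_0)\|$ and $A=B=A_0$. This variable takes at most $m$ values, so $\Phi(A,B)\le m$. ∎

## C Proof of proposition 5

The operator $D_l$ fixes frequency $1$. By (6), the required identity is therefore equivalent to
$$\sum_jq_{jl}\bigl(a_j(1-e_j)-a_l\bigr)=-(1-r_0)a_l\qquad(0\le l\le J).$$
Let $d_l$ be the sum of the terms with $j\ne l$. The term $j=l$ equals $-\varepsilon_{ll}a_le_l$, so we must put
$$\varepsilon_{ll}=\frac{d_l+(1-r_0)a_l}{a_le_l}.\tag{11}$$

It remains to bound this number. Let $x_l=\varepsilon_l\sigma_l^{-2}=\gamma^{-1/4}z_l^4$. Then $x_0\le x_l$ and $1-r_0=20C_1x_0$. We have
$$d_l=8aC_1\sum_{j\ne l}q_{jl}(\sigma_l^{-2}-\sigma_j^{-2})-\sum_{j\ne l}q_{jl}a_je_j .$$
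Use (3), (5) and $\sigma_j^{-2}=4^{j-l}\sigma_l^{-2}$. The second sum lies in $[0,aC_1x_l]$. The first sum lies in $[-x_l/31,\,x_l]$. For $l\ge1$ it contains the term $j=l-1$, and is then at least $(\frac38-\frac1{31})x_l\ge x_l/4$.

Consequently $|d_l|\le9aC_1x_l$ for all $l$, and $d_l\ge aC_1x_l$ for $l\ge1$. For $l=0$ we use $(1-r_0)a_0\ge10aC_1x_0$. In every case the numerator of (11) lies in $[aC_1x_l,\ 29aC_1x_l]$. The denominator lies in $[\frac12ac_1\sigma_l^{-2},\ aC_1\sigma_l^{-2}]$. Hence
$$\varepsilon_l\le\varepsilon_{ll}\le58(C_1/c_1)\,\varepsilon_l .\qquad ∎$$

## D Proof of proposition 6

Constants $C$ are independent of $B,\gamma,J,\theta$, and inequalities between functions hold pointwise. We use that, for $\sigma\le\sigma'$,
$$H_{\sigma'}\le(\sigma'/\sigma)H_\sigma,\qquad H_\sigma\le(\sigma'/\sigma)^3H_{\sigma'}.\tag{12}$$
We also use the following consequence of Poisson summation and four integrations by parts. If $F$ is a Schwartz function, $b\in\mathbb R$ and $\sigma\ge1$, then
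$$\Bigl|\sum_kF\Bigl(\frac{k-b}\sigma\Bigr)e^{ik\varphi}\Bigr|\le C\bigl(\|F\|_{L^1}+\|F^{(4)}\|_{L^1}\bigr)H_\sigma(\varphi).\tag{13}$$

Let $p\in\mathcal K$ and fix a sign. Put
$$g_n=\tfrac12(1\pm a_n\cos\varphi),\qquad f_n=g_np_n\ge0,$$
and define $u_n\ge0$ by (6). Rotations preserve $\mathcal K$. It therefore suffices to verify (7) for
$$p'_n=(1-\lambda_n)D_nf_n+u_n .$$
Fix $l$ and $z\in[z_l,4z_J)$. Write $j=j(z)\ge l$, $y=z-z_l$ and $\omega=\omega_l$.

**Step 1: the observation.** The real part of $g_l^{[y]}$ is $g_l+O(y^2)$, and its imaginary part is $O(y)$. Since $g_l\ge(1-a)/2$, we get $|g_l^{[y]}|\le(1+Cy^2)g_l$. Moreover $|a_l-a_j|\le Cz_j^2$ and $y<4z_j$. Thus (7) implies
$$|f_l^{[y]}|\le(1+Cz_j^2)\,Be^{\omega(z)}f_j.\tag{14}$$
This holds for every admissible $z$, with $j=j(z)$.

**Step 2: the smoothing term.** By (2), $|u_l^{[y]}|\le Ce^{\sigma_ly}u_l$. By (2) and (12), $K_l\le C2^{j-l}K_j$. Also $\varepsilon_{ln}\le C4^{j-l}\varepsilon_{jn}$ for all $n$. Hence $u_l\le C8^{j-l}u_j$.

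On the other hand, $\omega'\ge N_l/2$ and $\sigma_l\le N_l/4$, so
$$\omega(z)-\sigma_ly\ge\frac{N_ly}4=\frac\gamma2\Bigl(\frac z{z_l}-1\Bigr)\ge\frac\gamma2(j-l).$$
For $\gamma\ge2\log8$ it follows that
$$|u_l^{[y]}|\le C_2\,e^{\omega(z)}u_j.\tag{15}$$
We now fix $B=\max\{1,4C_2\}$.

**Step 3: one filter.** Fix $\zeta\in[\frac32z_l,2z_J]$. Let $b,\sigma$ be as in (4) for register $l$, and write $\chi=\chi_{l,\zeta}$. Note that $b=\omega'(\zeta)$ and $b>2\sigma\ge2$. Put
$$s=\log(z/\zeta),\qquad\Gamma(s)=\exp\bigl(-\gamma(e^s-1-s)+2\sqrt\gamma\,|e^s-1|\bigr).$$
We shall show that
$$\bigl|(\chi f_l)^{[y]}-1_{\zeta>z}\,f_l^{[y]}\bigr|\le CB\,e^{\omega(z)}\,\Gamma(s)\,e^{7|s|}\,u_j/\varepsilon_j.\tag{16}$$

Split $f_l=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ is obtained with the one-sided multiplier $\psi((k-b)/\sigma)$. Since $f_l$ is real,
$$\chi f_l=f_{\rm lo}-\overline{f_{\rm hi}}=f_l-f_{\rm hi}-\overline{f_{\rm hi}},\qquad \bigl|(\overline{f_{\rm hi}})^{[y]}\bigr|=\bigl|f_{\rm hi}^{[-y]}\bigr| .$$
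So we must bound $f_{\rm lo}^{[y]}$ if $\zeta\le z$, $f_{\rm hi}^{[y]}$ if $\zeta>z$, and $f_{\rm hi}^{[-y]}$ in both cases.

For real $y_1,y_*$ let $v=\sigma(y_1-y_*)$. Then
$$\left.\begin{array}{ll}|f_{\rm lo}^{[y_1]}|&\text{if }v\ge1\\[2pt]|f_{\rm hi}^{[y_1]}|&\text{if }v\le-1\end{array}\right\}\ \le\ C\,e^{b(y_1-y_*)+2|v|}\ H_\sigma*|f_l^{[y_*]}|.\tag{17}$$
Indeed, the function on the left arises from $f_l^{[y_*]}$ by the multiplier $e^{b(y_1-y_*)}F((k-b)/\sigma)$. Here $F(x)=\psi(x)e^{vx}$ in the first case and $F(x)=(1-\psi(x))e^{vx}$ in the second. In both cases $\|F\|_{L^1}+\|F^{(4)}\|_{L^1}\le C|v|^4e^{|v|}\le Ce^{2|v|}$, so (13) applies.

We use (17) with $y_*=z_*-z_l$, where $z_*=\zeta-1/\sigma$ for $f_{\rm lo}$ and $z_*=\zeta+1/\sigma$ for $f_{\rm hi}$. Both values $z_*=\zeta(1\mp\gamma^{-1/2})$ lie in $[z_l,4z_J)$. With $n=j(z_*)$, (14) gives
$$|f_l^{[y_*]}|\le2Be^{\omega(z_*)}f_n .$$
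Between $\zeta$ and $z_*$ we have $\omega''\le2\gamma/\zeta^2=2\sigma^2$. Hence $\omega(z_*)\le\omega(\zeta)+b(z_*-\zeta)+1$. Furthermore,
$$\omega(\zeta)+b(z-\zeta)=\omega(z)-\gamma(e^s-1-s).\tag{18}$$

Take $y_1=y$, with $f_{\rm lo}$ if $\zeta\le z$ and with $f_{\rm hi}$ if $\zeta>z$. Then $v$ has the required sign, and $|v|=\sqrt\gamma\,|e^s-1|+1$. So the right side of (17) is at most
$$CB\,e^{\omega(z)}\,\Gamma(s)\ H_\sigma*f_n.\tag{19}$$

For $f_{\rm hi}^{[-y]}$, note that the second bound in (17) increases with $y_1$, because $b>2\sigma$. We may therefore replace $y_1=-y$ by $\min\{z,\zeta\}-z_l$. If $\zeta>z$, this gives (19) again. If $\zeta\le z$, it gives $CBe^{\omega(\zeta)}H_\sigma*f_n$, which is at most (19) by (18).

Finally, $2^{|n-j|}\le8e^{|s|}$ for either choice of $z_*$, and $\sigma$ differs from $\sigma_j$ by a factor of at most $4e^{|s|}$. By (12), (2) and (6),
$$H_\sigma*f_n\le Ce^{3|s|}K_j*f_n\le Ce^{3|s|}\,16^{|n-j|}\,u_j/\varepsilon_j\le Ce^{7|s|}\,u_j/\varepsilon_j .$$
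This proves (16).

**Step 4: averaging the filters.** For $|s|\le1$ we have $e^s-1-s\ge s^2/3$ and $|e^s-1|\le2|s|$. For $|s|>1$, both $|s|$ and $|e^s-1|$ are at most $3(e^s-1-s)$. So, for large $\gamma$,
$$\Gamma(s)\le e^{-\gamma s^2/3+4\sqrt\gamma|s|}\quad(|s|\le1),\qquad\Gamma(s)\le e^{-\gamma|s|/6}\quad(|s|>1).$$
It follows that $\int_{\mathbb R}\Gamma(s)e^{9|s|}ds\le C\gamma^{-1/2}$.

In the variable $s$, the density of $\Lambda_l$ is at most $2\gamma\zeta^2\le32\gamma z_j^2e^{2|s|}$. Put $\pi_l(z)=\Lambda_l(\{\zeta>z\})$. Integrating (16), and recalling that $\varepsilon_j=\gamma^{3/4}z_j^2$, we obtain
$$\bigl|(D_lf_l)^{[y]}-\pi_l(z)f_l^{[y]}\bigr|\le C\gamma^{-1/4}\,Be^{\omega(z)}u_j.\tag{20}$$

**Step 5: comparison.** Apply (20) to register $j$ at the point $z_j$, where $\pi_j=1$ and $\omega_j=0$. This gives $|D_jf_j-f_j|\le CB\gamma^{-1/4}u_j$. For large $\gamma$, therefore,
$$p'_j\ge(1-\lambda_j)f_j+\tfrac12u_j.\tag{21}$$
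On the other side, (14), (15) and (20) give
$$\frac{|(p'_l)^{[y]}|}{Be^{\omega(z)}}\le(1-\lambda_l)\,\pi_l(z)\,(1+Cz_j^2)\,f_j+\bigl(\tfrac14+C\gamma^{-1/4}\bigr)u_j.\tag{22}$$
It remains to show that the right side of (22) is at most that of (21).

Suppose $j>l$. Then $[\frac34z_j,z_j]$ lies in the support of $\Lambda_l$, so $1-\pi_l(z)\ge\gamma z_j^2/10$. By (5), $\lambda_j\le C\gamma^{3/4}z_j^2$. For large $\gamma$, the coefficient of $f_j$ in (22) is thus at most $1-\lambda_j$, and the coefficient of $u_j$ is at most $1/2$.

Suppose $j=l$. Then the first term of (22) is at most $(1-\lambda_j)f_j+Cz_j^2f_j$. The nonnegative polynomial $f_j$ has degree at most $2N_j$, so it is fixed by the multiplier $\psi(|k|/N_j-3)$. By (13), (12) and (2),
$$f_j\le C\,H_{N_j}*f_j\le C\sqrt\gamma\ K_j*f_j\le C\sqrt\gamma\ u_j/\varepsilon_j .$$
Hence $Cz_j^2f_j\le C\gamma^{-1/4}u_j$, and the comparison again holds for large $\gamma$.

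Thus $p'$ satisfies (7). None of the requirements on $\gamma$ involved $J$ or $\theta$. ∎
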